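# Strong Convergence of Evolutionary Pattern Search with Generational Replacement, Fair Selection and Box Crossover

Claude

*Autonomous unpublished manuscript*

## Abstract

Hart proved that evolutionary pattern search algorithms (EPSAs) almost surely have at least one stationary limit point, for unconstrained and bound constrained problems with a continuously differentiable objective and a compact level set. For the same problems we prove that almost surely *every* limit point of the best individuals is stationary. The EPSA must have at least three individuals, use elitist generational replacement, give each individual a uniformly positive chance of being selected and copied unchanged, and produce crossover offspring that lie coordinatewise between their parents. It keeps simple decrease and may expand its step length infinitely often. Some restriction is necessary: with truncation replacement the conclusion can fail almost surely, for any population size. We also show that Hart's subsequence theorem holds without its lattice restriction on noncore steps.

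## 1 Introduction

This paper concerns the behavior of evolutionary algorithms (EAs) on the problems

$$\min\{f(x) \mid x\in\mathbf R^n\} \tag{1}$$

and

$$\min\{f(x)\mid l\le x\le u\}, \tag{2}$$

where $l<u$. An EPSA mutates individuals with a finite set of offsets, scaled by a common step length. The step length may expand when a mutation improves the best individual $x_t^*$, and it contracts when all mutations of that individual have failed.

Let $q$ be the usual measure of stationarity, which for (1) is the negative gradient. For continuously differentiable $f$ with a compact level set, Hart [11, Theorems 1 and 2] proved that stochastic pattern search, and hence every EPSA, satisfies

$$P\Big(\liminf_{t\to\infty}\|q(x_t^*)\|=0\Big)=1. \tag{3}$$

As he observes, this *weak* convergence permits nonstationary limit points. His proof also requires all trial points to lie on a lattice, which excludes real-valued crossover.

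Our main result replaces (3), for the same problems, by *strong* convergence:

$$P\Big(\lim_{t\to\infty}\|q(x_t^*)\|=0\Big)=1. \tag{4}$$

It holds for EPSAs with at least three individuals, crossover probability below one, mutation probability strictly between zero and one, elitist generational replacement, fair selection and box crossover. These terms are defined in Section 4. Tournament selection with replacement is fair, and discrete and arithmetic crossover are box crossovers. The proof rests on a dichotomy: almost surely, either the step length tends to zero or $f(x_t^*)$ tends to the global minimum.

Two further results accompany this one. First, (3) holds for Hart's whole class even when the noncore steps are arbitrary feasible real vectors. Second, (4) is false for that class as a whole: it can fail under truncation replacement, on a $C^\infty$ function.

Section 2 reviews earlier work. Section 3 defines stochastic pattern search with a population and proves the convergence theorems. Section 4 applies them to EPSAs and gives the counterexample, and Section 5 discusses what remains open.

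## 2 Background

Let $\Omega$ be the feasible set of (1) or (2), let $Q$ be the projection onto $\Omega$, and let $g=\nabla f$. We set $q(x)=Q(x-g(x))-x$, which vanishes exactly at stationary points. Norms are Euclidean unless indicated. The initial population is fixed (if it is random, condition on it), and

$$L=\{x\in\Omega\mid f(x)\le f(x_0^*)\}.$$

We take $f:\mathbf R^n\to\mathbf R$ to be Borel measurable and use Hart's assumption:

**(A)** $L$ is compact, and $f$ is continuously differentiable on an open set containing $L$.

Under (A), $f$ attains its minimum $f_{\min}$ over $\Omega$.

### 2.1 Pattern Search

Torczon [17] and Lewis and Torczon [15] proved weak convergence of deterministic pattern search. They obtained strong convergence under three more hypotheses: each accepted step is at least as good as every core step, the steps are bounded by a multiple of the step length, and the step length tends to zero. An EPSA enforces none of these. Audet [2] showed that pattern search can have nonstationary limit points on continuously differentiable functions. Audet and Dennis [4] gave optimality conditions at limits of unsuccessful iterates with vanishing step length.

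Other strong results change the method. A sufficient decrease test combined with expansions gives strong convergence [7]. Greenstein and Hallak [10] make all limit points of any feasible method directionally stationary by adding a random step, drawn at a fixed scale and subject to sufficient decrease. The covering step of Audet, Bouchet and Bourdin [3] samples a ball of fixed radius to make refined points locally optimal. Adaptive direct search [5] keeps simple decrease and replaces the lattice by exclusion zones around earlier points.

### 2.2 Evolutionary Algorithms

Hart extended his weak convergence theory to linear constraints and nonsmooth functions [12], and to locally adapted step lengths [13]. For the $(1+1)$ evolution strategy with Gaussian mutation, Glasmachers [9] and He [14] prove stationarity along a subsequence. Diouane, Gratton and Vicente [6] obtain convergent evolution strategies by imposing sufficient decrease.

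Our proofs borrow several ideas. Lemma 2 is a uniform version of Torczon's lattice argument. Lemma 3 compares the distance traveled with the decrease achieved, as her strong convergence proof does. It also uses the fact that the step length cannot collapse on a slope (compare [1]). Theorem 3 adapts the classical argument that elitism and reachability imply global convergence [8, 16].

To our knowledge, (4) has not previously been proved under (A) alone for a method with finitely many mutation offsets, simple decrease, unlimited expansions and no added exploration step.

## 3 Stochastic Pattern Search

### 3.1 Overview

Hart uses randomness to ensure that each search about the best point terminates, and he treats the rest of the population as a source of extra trial steps. We use randomness to prescribe the behavior of the method for a bounded number of generations. A prescribed stretch of core steps forces the step length down, whatever the other steps may do. During that stretch, the population can remember a second point. We therefore keep the population in the definition.

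### 3.2 Definitions

**The Pattern.** Let $B$ be a nonsingular matrix. Let $\mathcal S$ be a finite family of finite sets $S\subset B\mathbf Z^n\setminus\{0\}$ of *offsets*, each of which positively spans $\mathbf R^n$. In particular $|S|\ge2$. For (2), each $S$ contains a positive and a negative multiple of every coordinate vector $e_i$, as in [15].

**The Updates.** Let $\tau>1$ be rational. The contraction factor $\theta$ is a negative integer power of $\tau$. The expansion factors form a finite set $\Lambda\ni1$ of nonnegative integer powers of $\tau$, with largest element $\bar\lambda$.

**The Method.** Generation $t$ begins with a finite population $X_t\subset\Omega$, a best member $x_t^*$ called the *incumbent*, a step length $\Delta_t>0$, and a set $S_t\in\mathcal S$. Some offsets in $S_t$ may be *marked*; initially none are. The points $x_t^*+\Delta_ts$, $s\in S_t$, are the *core points*. The generation has four steps.

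1. Choose a finite set $Y_t\subset\Omega$ of trial points.
2. Mark any number of offsets whose core points are infeasible or belong to $X_t\cup Y_t$.
3. Update as follows.
   - *Success.* If some trial point is strictly better than $x_t^*$, let $x_{t+1}^*$ be a best trial point. Set $\Delta_{t+1}=\lambda_t\Delta_t$ with $\lambda_t\in\Lambda$, where $\lambda_t=1$ unless $x_{t+1}^*$ is a core point.
   - *Contraction.* If there is no success and all offsets are marked, keep the incumbent and set $\Delta_{t+1}=\theta\Delta_t$.
   - After a success or contraction, erase the marks and choose $S_{t+1}\in\mathcal S$. Otherwise keep the incumbent, step length, offsets and marks.
4. Choose $X_{t+1}\subset X_t\cup Y_t$ containing $x_{t+1}^*$.

An *epoch* consists of the generations between consecutive erasures, counting the start as an erasure. The marking rule implies:

**(C)** At a contraction, no feasible core point is better than the incumbent.

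**The Exploratory Moves.** All choices may be random and may depend on the past. Let $P_t$ and $E_t$ denote probability and expectation given the history at the start of generation $t$. A generation is a *poll* if it marks at least one new offset and each of its trial points is a core point or a member of $X_t$. In the following conditions $\nu\in(0,1]$ and $K$ are constants, and the statements are required for all $t$.

**Condition 1** (Polling). $P_t(\text{generation } t \text{ is a poll})\ge\nu$.

**Condition 2** (Locality).

(a) Every trial point is within $\ell_\infty$ distance $K\Delta_t$ of the smallest axis-parallel box containing $X_t$.

(b) For each feasible core point $y$ with $f(y)<f(x_t^*)$, we have $P_t(y\in X_{t+1}\subset\{x_t^*,y\})\ge\nu$.

**Condition 3** (Survival). For each $w\in X_t$:

(a) $P_t(\text{generation } t \text{ is a poll and } w\in X_{t+1})\ge\nu$.

(b) For each $s\in S_t$ with $w+\Delta_ts\in\Omega$, the following event has $P_t$-probability at least $\nu$: $w+\Delta_ts\in X_{t+1}$, and the generation marks at most one offset if $w=x_t^*$ and none otherwise.

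By enlarging $K$, we assume that $\|s\|_\infty\le K$ for all offsets.

### 3.3 Comparison

Hart's stochastic pattern search is the case $X_t=\{x_t^*\}$, with one generation for each iteration of his exploratory moves algorithm. Infeasible offsets are marked at once, and if none is feasible the generation has no trial points. He requires each feasible core step to be selected with probability at least $\nu$, understood conditionally on the past, and this implies Condition 1.

Hart also requires the noncore steps to lie on a lattice. We make no such requirement, so Theorem 1 below strictly generalizes his Theorems 1 and 2. Conditions 2 and 3 are additional hypotheses, which we verify for standard evolutionary operators in Section 4.

### 3.4 Convergence Analysis

The following theorems apply to both (1) and (2). Theorem 4 is the main result.

**Theorem 1** *Assume (A) and Condition 1. Almost surely, $\liminf\Delta_t=0$ and $\liminf\|q(x_t^*)\|=0$.*

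**Theorem 2** *Assume (A) and Condition 2. Almost surely, $q(x_t^*)\to0$ along every subsequence on which $\Delta_t\to0$.*

**Theorem 3** *Assume (A) and Condition 3. Almost surely, $\Delta_t\to0$ or $f(x_t^*)\to f_{\min}$.*

**Theorem 4** *Assume (A) and Conditions 2 and 3. Then*

$$P\Big(\lim_{t\to\infty}\|q(x_t^*)\|=0\Big)=1.$$

### 3.5 Proof of Theorems 1–4

We use two facts from probability. The first is Lévy's theorem [18, Theorem 14.2]: if $Z$ is a bounded measurable function of the whole run, then

$$E_t[Z]\to Z\quad\text{almost surely}. \tag{5}$$

The second follows from iterated conditioning. Suppose that for each of at most $T$ successive generations we prescribe, on the basis of the history, an event of conditional probability at least $\nu$. Then all these events occur with conditional probability at least $\nu^T$. Choices among offsets are made in a fixed order, so they are measurable.

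Our first lemma is the standard descent property of the pattern [15, 17]. We will apply it both to $f$ and to a squared distance.

**Lemma 1** *Let $C\subset\Omega$ be compact, let $F$ be continuously differentiable near $C$, and put $q_F(x)=Q(x-\nabla F(x))-x$. For each $\epsilon>0$ there are $\delta,c>0$ with the following property. If $x\in C$, $\|q_F(x)\|\ge\epsilon$, $0<\Delta\le\delta$ and $S\in\mathcal S$, then some $s\in S$ satisfies*

$$x+\Delta s\in\Omega,\qquad F(x+\Delta s)\le F(x)-c\Delta. \tag{6}$$

**Proof.** For (1), positive spanning and compactness of the unit sphere give $\kappa>0$ such that $\min_{s\in S}v^Ts\le-\kappa\|v\|$ for all $v$ and all $S\in\mathcal S$. Thus some $s$ has $\nabla F(x)^Ts\le-\kappa\epsilon$.

For (2), some component $\alpha=(q_F(x))_i$ has $|\alpha|\ge\epsilon/\sqrt n$. The derivative $\partial_iF(x)$ has the opposite sign and magnitude at least $|\alpha|$, and $x+\alpha e_i\in\Omega$. Take $s\in S$ to be a positive multiple of $\alpha e_i$. Then $\nabla F(x)^Ts\le-\|s\|\epsilon/\sqrt n$, and $x+\Delta s$ is feasible when $\Delta\|s\|\le\epsilon/\sqrt n$.

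In both cases $\nabla F(x)^Ts\le-2c$ for a constant $c>0$. Since $\nabla F$ is uniformly continuous on a compact neighborhood of $C$, the mean value theorem gives (6) when $\delta$ is small enough. ■

The next lemma bounds the time for which polls can keep the step length large. The bound does not depend on where the polls begin.

**Lemma 2** *Let $L$ be compact. For each $\delta>0$ there is an integer $M(\delta)$ such that no run contains $M(\delta)$ consecutive polls that all have $\Delta_t>\delta$.*

**Proof.** An expansion requires a core step between two points of $L$. Hence

$$\Delta_t\le\bar\Delta:=\max\{\Delta_0,\ \bar\lambda\operatorname{diam}(L)/\min_s\|s\|\}$$

for all $t$. The interval $(\delta,\bar\Delta]$ contains a finite number $M_1$ of values $\Delta_0\tau^i$, $i\in\mathbf Z$. Since $\tau$ is rational, they are integer multiples of a single $h>0$.

During consecutive polls with $\Delta_t>\delta$, the incumbent moves only by core steps, so it stays in one translate of $hB\mathbf Z^n$. The points of any such translate are at least $h/\|B^{-1}\|$ apart. Thus at most $M_2$ of them lie in $L$, where $M_2$ is independent of the translate.

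Different epochs have different pairs $(x_t^*,\Delta_t)$. Indeed, the method never returns to a former incumbent, and the step length can only decrease while the incumbent is fixed. Each epoch contains at most $\max|S|$ polls. So $M(\delta)=M_1M_2\max|S|+1$ suffices. ■

The third lemma shows that the incumbent cannot keep visiting a slope with a small step length. Each visit would leave a fixed expected decrease still to come.

**Lemma 3** *Let $L$ be compact, let $f$ be continuous on $L$, and assume Condition 2. Fix $\bar x$ and $r,\delta,c>0$. Suppose that whenever $x\in L$, $\|x-\bar x\|_\infty\le2r$, $0<\Delta\le\delta$ and $S\in\mathcal S$, some $s\in S$ satisfies (6) with $F=f$. Then almost surely only finitely many $t$ satisfy*

$$\|x_t^*-\bar x\|_\infty\le r,\qquad\Delta_t\le\delta. \tag{7}$$

**Proof.** Write $f_j=f(x_j^*)$ and $f_\infty=\lim f_j$. Fix $t$ and condition on a history satisfying (7). Let $\sigma\le\infty$ be the first $j>t$ with $\|x_j^*-\bar x\|_\infty>2r$ or $\Delta_j>\delta$.

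For $t\le j<\sigma$ there is a feasible core point $y_j$ with $f(y_j)\le f_j-c\Delta_j$. By (C), generation $j$ is not a contraction. By Condition 2(b),

$$E_j[f_j-f_{j+1}]\ge\nu c\Delta_j. \tag{8}$$

Let $G$ be the event $y_t\in X_{t+1}\subset\{x_t^*,y_t\}$, so that $P_t(G)\ge\nu$. On $G$, Condition 2(a) and induction show that for all $j>t$ the whole population satisfies

$$\|x-x_t^*\|_\infty\le K\sum_{i=t}^{j-1}\Delta_i\qquad(x\in X_j). \tag{9}$$

We claim that on $G$,

$$\sum_{t\le j<\sigma}\Delta_j\ge\beta:=\min\{r/K,\ \delta/\bar\lambda\}.$$

If $\sigma=\infty$, the sum diverges because there are no contractions. If $\Delta_\sigma>\delta$, then $\Delta_{\sigma-1}>\delta/\bar\lambda$. In the remaining case $\|x_\sigma^*-x_t^*\|_\infty>r$, and (9) gives the claim.

For $j>t$ the event $G\cap\{j<\sigma\}$ is known at the start of generation $j$, so (8) applies on it. For $j=t$ we have $f_t-f_{t+1}\ge c\Delta_t$ on $G$. All the decrements are nonnegative, and therefore

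$$E_t[f_t-f_\infty]\ge\sum_{j\ge t}E_t\big[1_G1_{\{j<\sigma\}}(f_j-f_{j+1})\big]\ge\nu c\,E_t\Big[1_G\sum_{t\le j<\sigma}\Delta_j\Big]\ge\nu^2c\beta.$$

By (5), $E_t[f_t-f_\infty]=f_t-E_t[f_\infty]$ tends to zero almost surely. Hence (7) holds only finitely often. ■

We can now prove the four theorems.

**Proof of Theorem 1.** Fix $\delta>0$ and $T$, and let $G$ be the event that $\Delta_j>\delta$ for all $j\ge T$. From any $t\ge T$, the next $M(\delta)$ generations are all polls with conditional probability at least $\nu^{M(\delta)}$. Lemma 2 then gives $P_t(G)\le1-\nu^{M(\delta)}$, so $P(G)=0$ by (5). A countable union over $\delta$ and $T$ shows that $\liminf\Delta_t=0$ almost surely.

On this event, infinitely many contractions set a new minimum of the step length, and $\Delta_t\to0$ along them. By (C) and Lemma 1 with $F=f$ and $C=L$, we have $q(x_t^*)\to0$ along these contractions. ■

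**Proof of Theorem 2.** Fix $\epsilon>0$ and take $\delta,c$ from Lemma 1 with $F=f$ and $C=L$. Choose $r>0$ so that $\|q(x)-q(y)\|\le\epsilon$ whenever $x,y\in L$ and $\|x-y\|_\infty\le2r$. Lemma 3 then applies at each point of the compact set $\{\bar x\in L\mid\|q(\bar x)\|\ge2\epsilon\}$. Finitely many cubes of radius $r$ centered in this set cover it. So almost surely only finitely many $t$ have both $\|q(x_t^*)\|\ge2\epsilon$ and $\Delta_t\le\delta$. Now take $\epsilon=1,1/2,1/3,\dots$ ■

**Proof of Theorem 3.** Fix $\delta,\gamma>0$ and a global minimizer $z\in L$. Choose $\rho>0$ so that $f(x)\le f_{\min}+\gamma$ when $\|x-z\|<\rho$. Let $D=\operatorname{diam}L$, and apply Lemma 1 with

$$F(x)=\tfrac12\|x-z\|^2,\qquad C=\{x\in\Omega\mid\|x-z\|\le D\},\qquad\epsilon=\rho.$$

Here $q_F(x)=z-x$. Call the resulting constants $\delta_1$ and $c$, and decrease $\delta_1$ so that $\delta_1<\delta$.

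Suppose $\Delta_t\ge\delta$. We follow one member $w$ of the population, starting from $w=x_t^*$, and stop as soon as $\|w-z\|<\rho$. Until then we prescribe the following event in generation $j\ge t$.

- *Wait.* If $\Delta_j>\delta_1$, the generation is a poll and $w$ survives, as in Condition 3(a).
- *Walk.* If $\Delta_j\le\delta_1$, take the offset $s$ that Lemma 1 provides at $w$. The event of Condition 3(b) occurs, and we replace $w$ by $w+\Delta_js$.

Each event has conditional probability at least $\nu$. Suppose they all occur. Since $F(w)$ never increases, $w$ remains in $C$.

We first show that no walking generation is a contraction. The process begins by waiting, so every maximal stretch of walking generations directly follows a contraction. Hence any epoch that meets such a stretch begins inside it. The incumbent is fixed during an epoch, while each walking generation strictly decreases $F(w)$. So $w$ equals the incumbent in at most one of the epoch's walking generations, and these generations mark at most one offset in total. A contraction needs at least two.

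Thus contractions occur only when $\Delta_j>\delta_1$, and $\Delta_j>\theta\delta_1$ throughout. Each walking generation lowers $F(w)$ by at least $c\theta\delta_1$, so there are at most $J=\lceil D^2/(2c\theta\delta_1)\rceil$ of them. By Lemma 2, each stretch of waiting is shorter than $M(\delta_1)$. The process therefore stops within $T=(J+1)M(\delta_1)$ generations. At that time the population contains a point of value at most $f_{\min}+\gamma$.

Let $G$ be the event $\lim f(x_j^*)\le f_{\min}+\gamma$. We have shown that $P_t(G)\ge\nu^T$ whenever $\Delta_t\ge\delta$, with $T$ independent of $t$ and of the history. By (5), $G$ occurs almost surely on the event that $\Delta_t\ge\delta$ infinitely often. Letting $\delta$ and $\gamma$ range over the positive rationals completes the proof. ■

**Proof of Theorem 4.** Consider a run for which the conclusions of Theorems 2 and 3 hold. If $\Delta_t\to0$, then $q(x_t^*)\to0$ by Theorem 2. Otherwise $f(x_t^*)\to f_{\min}$, so every limit point is a global minimizer and hence stationary. Since $q$ is continuous on the compact set $L$, again $q(x_t^*)\to0$. ■

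## 4 Evolutionary Pattern Search Algorithms

An EPSA uses a single set $S$ of $m$ offsets and a population that is a list of $N$ points. It has a crossover probability $\chi<1$ and a mutation probability $\mu>0$.

In each generation, selection forms a list $\bar X$ of $N$ members of $X_t$. This list contains $x_t^*$ with conditional probability at least a constant $\pi>0$. Then $N$ offspring are generated independently, as follows.

1. With probability $\chi$, let $\hat x$ be the crossover of two uniformly drawn entries of $\bar X$. Otherwise let $\hat x$ be a copy of one uniformly drawn entry.
2. With probability $\mu$, draw $s$ uniformly from $S$. Mark $s$ if $\hat x=x_t^*$, and replace $\hat x$ by $\hat x+\Delta_ts$ if that point is feasible.

The offspring are the trial points, and the update is that of Section 3.2. A replacement rule chooses $X_{t+1}$ from the parents and offspring, always keeping $x_{t+1}^*$.

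This is Hart's algorithm, except that the initial population may be real and crossover may be any randomized map into $\Omega$. We have also fixed two details of his pseudo code. The incumbent is kept in case of ties. An infeasible offset is marked when it is drawn, since otherwise it would block contraction near the boundary.

We distinguish the following operators.

- A *box crossover* places each coordinate of the child in the closed interval between the parents' coordinates. This includes every crossover allowed in [11].
- Selection is *fair* if, for each $w\in X_t$, the list $\bar X$ contains both $w$ and $x_t^*$ with conditional probability at least $\pi$. Independent binary tournaments with replacement are fair, with $\pi=N^{-4}$.
- Replacement is *generational* if $X_{t+1}$ is the list of offspring with at most one entry overwritten by $x_t^*$.
- Replacement is by *truncation* if the $N$ best of the $2N$ parents and offspring survive.

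### 4.1 EPSAs as Stochastic Pattern Search

**Theorem 5** *Assume (A).*

*(a) Every EPSA satisfies (3).*

*(b) Suppose the EPSA uses a box crossover, with generational or truncation replacement. Then almost surely $q(x_t^*)\to0$ along every subsequence on which $\Delta_t\to0$. In particular, (4) holds if $\Lambda=\{1\}$.*

*(c) Suppose $N\ge3$, $\mu<1$, selection is fair and replacement is generational. Then almost surely $\Delta_t\to0$ or $f(x_t^*)\to f_{\min}$. If in addition the EPSA uses a box crossover, then (4) holds.*

**Proof.** Suppose $\bar X$ contains $w$. A given offspring arises by copying $w$ and drawing a specified offset with probability at least $p=(1-\chi)\mu/(Nm)$. It is an unmutated copy of $w$ with probability at least $p'=(1-\chi)(1-\mu)/N$.

(a) Every generation begins with an unmarked offset $s$. With probability at least $\pi p^N$, all offspring arise from $x_t^*$ and $s$. Such a generation is a poll, so Theorem 1 applies.

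(b) A box crossover followed by a mutation satisfies Condition 2(a). If $y$ is a feasible improving core point, then with probability at least $\pi p^N$ all offspring equal $y$. Either replacement rule then gives $y\in X_{t+1}\subset\{x_t^*,y\}$, so Theorem 2 applies. If $\Lambda=\{1\}$, the step length is nonincreasing, and it tends to zero by Theorem 1.

(c) Let $w\in X_t$. With probability at least $\pi p(p')^{N-1}$, the first offspring arises from $x_t^*$ and an unmarked offset, and the others are unmutated copies of $w$. This generation is a poll. There are at least two copies of $w$, so one survives, which gives Condition 3(a).

With probability at least $\pi p^N$, all offspring arise from $w$ and a specified $s$ with $w+\Delta_ts\in\Omega$. Then $w+\Delta_ts$ survives. Only $s$ can be marked, and only if $w=x_t^*$. This gives Condition 3(b), so Theorem 3 applies. With a box crossover Condition 2 also holds, and Theorem 4 applies. ■

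### 4.2 Truncation Replacement

The replacement rule in Theorem 5(c) matters. The next example is in the spirit of Audet's deterministic examples [2], but it must withstand every random choice made by the population.

**Theorem 6** *Let $N\ge1$. Consider any EPSA for (1) with $n=2$, $S=\{\pm e_1,\pm e_2\}$, $\chi=0$, $\theta=1/2$ and truncation replacement, which doubles the step length after each success at a core point. There are a function $f\in C^\infty(\mathbf R^2)$ with compact level sets and a rational initial state for which $\limsup\|g(x_t^*)\|\ge1$ almost surely.*

**Proof.** We construct a trail $p_0,p_1,\dots$ and then a function that forces the incumbent along it. Powers of two may have negative exponents.

*The trail.* Use coordinates $(\xi,\eta)$, and call the line $\eta=4^{-j}/3$ *row $j$*. Rows $j-1$ and $j$ are $4^{-j}$ apart. For $i\ge j+2$, rows $j$ and $i$ are $4^{-i}(4^{i-j}-1)/3$ apart, which is not a power of two.

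Put $J=N+1$ and $d_j=2\cdot4^{-j}$. The trail starts on row $J$ at $\xi=0$. On rows $j=J,3J,5J,\dots$ it runs to the right through

$$\xi=0,\ d_j,\ 2d_j,\ 4d_j,\ \dots,\ 1.$$

On rows $j=2J,4J,\dots$ it runs to the left through the reflections $1-\xi$ of these values. Between runs it descends one row at a time with $\xi$ fixed.

Let $\ell_k=\|p_{k+1}-p_k\|$ and $\ell_{-1}=4^{-J}$. These are powers of two, and $\ell_k\le2\ell_{k-1}$. Let $D_k$ be the set of powers of two in $[\ell_k,2\ell_{k-1}]$. Suppose $p_k$ lies on a run, at distance $b<1$ from its start. Then $D_k=\{d_j\}$ if $b=0$. If $b>0$, then $\ell_k=b$ and $D_k\subset\{b,2b\}$.

Define the finite sets

$$H_k=\{p_i\mid\max(0,k-N+1)\le i\le k\},\qquad W_k=\{p+\Delta s\mid p\in H_k,\ \Delta\in D_k,\ s\in S\}.$$

*Claim 1. If $p\in H_k$, $\Delta\in D_k$, $s\in S$ and $p+\Delta s=p_i$ with $i>k$, then $i=k+1$ and $\Delta\in\{\ell_k,2\ell_k\}$.*

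Let $p_k$ lie on row $j$. Suppose first that the next move of the trail is horizontal. Then $\Delta\in\{\ell_k,2\ell_k\}$ and $\Delta>4^{-j}$. No vertical step of this length leads from a row of index at most $j$ to a row of index at least $j$. So $p$ and $p_i$ both lie on row $j$. If $b=0$, then $p=p_k$ and $i=k+1$. If $b>0$, the step reaches distance at most $3b<4b$ from the start of the run, and again $i=k+1$.

Suppose instead that the next move is vertical. Then the step must lead from row $j$ to row $j+1$, so $\Delta=\ell_k$. Since $J\ge2$, one of these rows holds a single trail point, which forces $p_i=p_{k+1}$.

*Claim 2. Let $a=2^{-N-2}$ and $r=2^{-N}a$. No point of $W_k$ has its first coordinate in $I=(a,a+r)$.*

Note that $I\subset(a,3a/2)\subset(0,1/4)$. The first coordinate $\xi$ of a point $p\in H_k$ is zero, is a power of two, or lies in $[3/4,1)$. Thus $\xi\notin I$, and we need only consider $\xi\pm\Delta$.

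If $\xi=0$, these values are not in $I$. If $\xi\in[3/4,1)$, they are negative or at least $1/4$. A difference of two powers of two never lies in $(a,3a/2)$.

A sum $\xi+\Delta$ of two powers of two lies in $I$ only if one term equals $a$ and the other is less than $2^{-N}a$. In that case $0<\xi\le a$, so $p$ is on a rightward run. The point $p_k$ comes at most $N-1$ places later, so it is on the same run, with $\xi\le b\le2^{N-1}\xi<1$. Hence $\xi\le\Delta\le2^N\xi$, a contradiction.

*The function.* Let $Z$ be the closure of the trail. Its points outside the trail have $\eta=0$. Points of $W_k$ have nondyadic second coordinates, so those that are off the trail lie outside $Z$. Choose the following $C^\infty$ functions.

- $h\ge0$ has zero set exactly $Z$ and tends to infinity at infinity. Such a function exists for any compact set.
- $\phi$ is a function of $\xi$, supported in $(a-r,a+r)$ and nonnegative outside $I$, with $\phi(a)=0$ and $\phi'(a)=-1$. It vanishes at every trail point.
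- $\psi_k$ has compact support and values in $[0,1]$. It equals one at $p_k$ and zero at all other trail points.

Choose $\epsilon_0>\epsilon_1>\dots>0$ so that $\epsilon_k\|\psi_k\|_{C^k}\le2^{-k}$, and so that $\epsilon_k<h(w)$ for every off-trail $w\in W_0\cup\dots\cup W_{k+N}$. Then

$$f=\phi+h+\sum_k\epsilon_k\psi_k$$

is $C^\infty$ with compact level sets, and $f(p_k)=\epsilon_k$. By Claim 2, every off-trail $w\in W_k$ has $f(w)\ge h(w)$, so it is worse than every point of $H_k$.

Each trail point is an extremum of $h$ and of every $\psi_i$. Therefore $g(p_k)=(-1,0)$ whenever $p_k$ has $\xi=a$. Since $d_J\le a$, every rightward run contains such a point.

*The iterates.* Start with $N$ copies of $p_0$ and $\Delta_0=d_J$. We show by induction that at every generation there is a $k$ with three properties: $x_t^*=p_k$; $\Delta_t\in D_k$; and, for each $i$, the $i$th best entry of $X_t$ is a trail point with index between $k-i+1$ and $k$.

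These properties imply $X_t\subset H_k$, so the offspring lie in $H_k\cup W_k$. Truncation discards those that are off the trail. By Claim 1, the only possible improvement is $p_{k+1}$.

If $p_{k+1}$ is not generated, the $i$th best entry does not get worse. By (C) there is no contraction when $\Delta_t=\ell_k$, so $\Delta_{t+1}\in D_k$.

If $p_{k+1}$ is generated, it becomes the incumbent. For $i\ge2$, the new $i$th best entry is at least as good as the old $(i-1)$st. Either $\Delta_t=\ell_k$ and the step length doubles, or $\Delta_t=2\ell_k$ and it is unchanged because $p_{k+1}$ is not a core point. In both cases $\Delta_{t+1}=2\ell_k\in D_{k+1}$. This completes the induction.

By Theorem 1, $\liminf\Delta_t=0$ almost surely. Each $D_k$ is finite, so the incumbent almost surely visits the whole trail. Hence $\|g(x_t^*)\|=1$ infinitely often. ■

### 4.3 Generalizations

The proofs give a nonsmooth version of Theorem 4. Consider (1) with a single set $S$, let $f$ be locally Lipschitz near the compact set $L$, and assume Conditions 2 and 3. Then almost surely every limit point $\bar x$ of the incumbents satisfies

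$$f^\circ(\bar x;s):=\limsup_{x\to\bar x,\ \Delta\downarrow0}\frac{f(x+\Delta s)-f(x)}{\Delta}\ge0\qquad\text{for all }s\in S.$$

Indeed, Lemma 3 applies at any point of $L$ where this fails, and countably many of the resulting open cubes cover all such points. If $\Delta_t\to0$, each cube is visited finitely often. Otherwise all limit points are global minimizers, since the proof of Theorem 3 needs only continuity of $f$ near $L$. Audet and Dennis [4] prove this inequality for limits of their refining subsequences.

The factors need not be rational if expansions are randomized. Let $\theta\in(0,1)$ and the finite set $\Lambda\subset[1,\infty)$ be arbitrary, and let the EPSA skip each expansion independently with a fixed positive probability. Add the requirement $\Delta_{t+1}\le\Delta_t$ to the definition of a poll. The proof of Theorem 5 still verifies the conditions, with a smaller $\nu$.

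Rationality was used only in Lemma 2. During consecutive polls of the new kind, the step length is nonincreasing and takes boundedly many values in $(\delta,\bar\Delta]$. While it equals $\Delta$, the incumbents lie in one translate of $\Delta B\mathbf Z^n$, so their number is uniformly bounded. Thus Lemma 2 and Theorem 5 remain true.

## 5 Discussion

Theorems 5 and 6 show that a population can improve the convergence guarantee of pattern search. Take the example of Theorem 6 with $N\ge3$, $\mu<1$ and fair selection. Under truncation it almost surely has a nonstationary limit point. If only the replacement rule is changed to a generational one, it almost surely has none. The difference is that inferior individuals can then survive.

These results are asymptotic. The probabilities in the proof of Theorem 3 are extremely small, and that theorem promises nothing about global optimality when $\Delta_t\to0$. We prove no rate of convergence, and we do not show that the incumbents converge to a single point. Several questions remain.

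- Some crossovers extrapolate beyond the parents. Theorem 5(a) and the dichotomy in Theorem 5(c) cover them, but our proof of (4) does not, because the bound (9) can fail.
- Our verification of Condition 3 uses unmutated copies. We do not know whether Theorem 5(c) holds when $\mu=1$.
- Hart's weak theory extends to linear constraints [12]. Extending Theorem 4 would require a version of Lemma 1 for offsets that conform to the boundary.
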